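Claude

*Autonomous unpublished manuscript*

UDC 519.856

# THE LEAST GRADIENT NORM OF A SMOOTH SAMPLE AVERAGE WITH STRONGLY CONVEX EXPECTATION

When the goal function $H(x)$, $x\in R^n$, of a stochastic programming problem cannot be evaluated, one minimizes instead an average $h_k(x)=\frac1k\sum_{i=1}^k f(x,\xi_i)$ over independent observations. Its expectation $F$ may coincide with $H$ or, as for kernel estimates of a probability function, only be close to it. The summands need not be convex, so the new problem may be unsolvable even when $F$ is strongly convex.

Tamm [1] bounded from below the probability that a local solution exists. Her proof solves the equation $h_k'(x)=0$, and her bound involves the Lipschitz constant of the Hessian. The same constant enters the later bound of Yi, Wang and Ma [2]. The uniform convergence theory of [3] also yields local solutions, for $k$ at least of order $n\log n$. The negative results [4–6] exhibit empirical minimizers that are poor or spurious, but they do not exclude stationary points.

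We ask what survives of [1] when a bound on the Hessians replaces their Lipschitz constant. We accept as a solution any point of $R^n$ at which the gradient is zero, or merely small. Suppose that $F''\geqslant mI$, that $\|f''-F''\|\leqslant\kappa m$ everywhere, and that $f'$ has variance at most $\sigma^2$ at the minimizer of $F$. Known methods give a point with gradient of order $\kappa\sigma/k$ in every dimension, and an exact solution once $k$ is of order $n\kappa^2$.

Our result is that **neither order can be improved**, provided that $\kappa$ and $k/\kappa^2$ exceed an absolute constant. In dimension $O(k/\kappa^2)$ the average may, with probability $0.9$, have no stationary point at all. In dimension polynomial in $k$ its gradient norm may exceed a constant multiple of $\kappa\sigma/k$ on the whole space. In both examples the estimate is unbiased and $H(x)=m\|x\|^2/2$. The second example is a statistical counterpart of the Lipschitz maps without approximate fixed points in [7].

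Several devices are borrowed. Exponentially many separated directions were used by Feldman [4], and coordinates that record the sample in [8]. We isolate one direction by a random choice, as in [9]. Lemma 3 adapts the sampling scheme of [10], and the upper bound $\kappa\sigma/k$ uses the second moment argument of [11].

Measurability and the right to differentiate under the expectation are assumed throughout. Unmarked norms are Euclidean or spectral, and $C$ denotes absolute constants that may vary. We fix $\vartheta\in C^\infty(R)$ with $\vartheta=0$ on $(-\infty,0]$, $\vartheta=1$ on $[1,\infty)$ and $\vartheta'>0$ on $(0,1)$, and put $\chi(t)=1-\vartheta(t-1)$. In the constructions $d$ is an integer exceeding a sufficiently large absolute constant, and
$$k\geqslant25d,\qquad \lambda=\sqrt{k/d},\qquad \rho=k^3,\qquad T=d^3 .$$

The examples rest on three lemmas. The first shows that all stationary points can be removed if the function descends to infinity in exactly one cone.

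**Lemma 1.** *Let $e_1,\dots,e_M$ be unit vectors in $R^D$, $D\geqslant2$, at mutual distances at least $1/2$. There are $C^\infty$ functions $K_u,P_u$, $u\leqslant M$, with the following properties. The $K_u$ have disjoint supports and vanish near $0$, and $\|K_u''\|,|P_u|,\|P_u'\|,\|P_u''\|\leqslant C$. If $0<\gamma\leqslant1/3$, $a_{u^*}\geqslant1+\gamma$ and $a_u\leqslant1-\gamma$ for all $u\ne u^*$, then*
$$\Psi(z)=\tfrac12\|z\|^2-\sum_u a_uK_u(z)-P_{u^*}(z)$$
*satisfies $\|\Psi'(z)\|\geqslant\gamma/(Ca_{u^*})$ for every $z$.*

**Proof.** Put $Q(t)=25t^2/(1-25t^2)$ and $\beta(t)=e^{-Q(t)}$ for $0\leqslant t<1/5$, and $\beta(t)=0$ for $t\geqslant1/5$. Note that $Q'\geqslant Q$. Let
$$A(r)=8+4\int_0^r(1-\vartheta(s-3))\,ds,\qquad B(r)=\int_0^r s\,\vartheta(s-2)\,ds .$$
Writing $r=\|z\|$ and $t$ for the angle between $z$ and $e_u$, define
$$K_u=B(r)\beta(t),\qquad P_u=4\chi(r)(2+r\cos t)+(1-\chi(r))A(r)\beta(t).$$
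For $r\leqslant1$ the function $P_u$ is affine. The factor $\beta(t)$ is a fixed smooth function of $\langle z,e_u\rangle/r$, so its first two derivatives in $z$ are bounded by $C/r$ and $C/r^2$. The cones $t\leqslant1/5$ meet only at the origin. This gives the asserted bounds and supports.

From now on $t$ refers to $e_{u^*}$, and $a=a_{u^*}$. If $r\geqslant2$ and $t\geqslant1/5$, then $\partial_r\Psi\geqslant r-(1-\gamma)B'(r)\geqslant\gamma r$.

If $r\geqslant2$ and $t<1/5$, then $\Psi=r^2/2-V(r)\beta(t)$, where $V=aB+A$ satisfies
$$(1+\gamma)r\leqslant V'\leqslant3ar,\qquad V\geqslant r .$$
Either $|\partial_r\Psi|\geqslant\gamma r/2$, or $r/2\leqslant V'\beta\leqslant(1+\gamma/2)r$. In the latter case $\beta\leqslant1-\gamma/4$, so $Q\geqslant\gamma/4$. The tangential part of the gradient then has norm
$$\frac{VQ'\beta}{r}\geqslant\frac{QV}{2V'}\geqslant\frac{\gamma}{24a}.$$

On the ball $r\leqslant2$ we have $\Psi=r^2/2-P_{u^*}$, and $\|\Psi'\|$ is a fixed continuous function of $(r,t)$. By compactness it suffices to show that it has no zero. The sphere $r=2$ was treated above, and $\Psi'(0)=-4e_{u^*}$. Let $0<r<2$. For $0<t<\pi$ we have $\partial_t\Psi>0$. For $t=0$ we have $\partial_r\Psi=r-4<0$. For $t=\pi$ the function $P_{u^*}=4\chi(r)(2-r)$ does not increase, so $\partial_r\Psi\geqslant r$. ∎

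The next lemma produces this situation from a sample. Let $N=100k^2$, let $\eta,\eta_1,\dots,\eta_k$ be independent and uniform on the $2N$ signed coordinate vectors of $R^N$, and put $Y=\sum_i\eta_i$.

**Lemma 2.** *Let a linear map $\Pi:R^N\to R^q$ send the integer points of $[-k,k]^N$ to points at mutual distances at least $5\rho$. There is a function $g_0(v,z,\eta)$, $C^\infty$ in $v\in R^q$ and $z\in R^{780d}$ and vanishing near $(v,z)=0$, such that*
$$Eg_0=0,\qquad\|g_0''\|\leqslant C\lambda,\qquad\|\nabla_vg_0\|\leqslant\rho/2 .$$
*Moreover, with probability at least $0.99$, all entries of $Y$ lie in $\{0,\pm1\}$ and*
$$\Big\|z+\frac1k\sum_i\nabla_zg_0(v,z,\eta_i)\Big\|\geqslant1\quad\text{for all }z\text{ and all }v\text{ with }\|v-\Pi Y\|\leqslant\rho. \tag{1}$$

**Proof.** Let $S$ be a sum of $k$ independent random signs. Choose an integer $\theta\in[\sqrt{kd},\sqrt{kd}+2]$ of parity opposite to $k$, and put $p=P\{S>\theta\}$. Stirling's formula gives $P\{S=j\}\geqslant(2k)^{-1/2}e^{-j^2/k}$ for every possible value $j$. Summing over $\theta<j\leqslant\theta+2\sqrt k$ and using $\theta+2\sqrt k\leqslant5\sqrt{kd}\leqslant k$, we get $e^{-26d}\leqslant p\leqslant1/2$. Put $M=\lfloor1/p\rfloor\leqslant2^{38d}$.

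Draw independent uniform vectors $\omega_{ju}\in\{\pm1\}^N$ for $j\leqslant20$, $u\leqslant M$. Call a value of $Y$ *good* if it has $k$ nonzero entries and, for some $j=j(Y)$, exactly one index $u=u(Y)$ satisfies $\langle Y,\omega_{ju}\rangle>\theta$.

The first requirement fails with probability at most $k^2/(2N)=0.005$. Given a $Y$ that meets it, the inner products are independent copies of $S$. Hence each $j$ meets the second requirement with probability
$$Mp(1-p)^{M-1}\geqslant(1-p)^{1/p}\geqslant1/4 .$$
Since $(3/4)^{20}<0.005$, we can fix the $\omega_{ju}$ so that $Y$ is good with probability at least $0.99$.

By comparison of volumes, a maximal $1/2$-separated subset of the unit ball of $R^{38d}$ has at least $2^{38d}$ points. Lifting it to a hemisphere gives vectors $e_1,\dots,e_M\in R^{39d}$ for Lemma 1. Write $z=(z_1,\dots,z_{20})$ with $z_j\in R^{39d}$, and put $\ell=Ck^2$ with the constant of that lemma. Define
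$$g_0=-\frac{k\ell^2}{\theta}\sum_{j,u}\langle\eta,\omega_{ju}\rangle K_u\Big(\frac{z_j}{\ell}\Big)-\ell^2\sum_{W\text{ good}}\langle\eta,W\rangle\,\chi\Big(\frac{\|v-\Pi W\|}{\rho}\Big)P_{u(W)}\Big(\frac{z_{j(W)}}{\ell}\Big).$$
This is linear in $\eta$, so $Eg_0=0$. The terms of the second sum have disjoint supports, which avoid $v=0$. The derivative bounds follow from $k/\theta\leqslant\lambda$, $|\langle\eta,W\rangle|\leqslant1$ and $\ell/\rho\leqslant C/k$.

Let $Y$ be good, $j=j(Y)$ and $\|v-\Pi Y\|\leqslant\rho$. Only $W=Y$ contributes to the second sum, and $\frac1k\sum_i\langle\eta_i,Y\rangle=1$. So the $j$-th block of the vector in (1) equals $\ell\Psi'(z_j/\ell)$, with $a_u=\langle Y,\omega_{ju}\rangle/\theta\leqslant k$ and $u^*=u(Y)$. By parity, $|a_u-1|\geqslant1/k$. Lemma 1 with $\gamma=1/k$ gives (1). ∎

The last lemma will let us select, smoothly in $\mu$, a small set of sign vectors centred near $\mu$.

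**Lemma 3.** *There are vectors $\omega_\alpha\in\{\pm1\}^d$, $1\leqslant\alpha\leqslant3\cdot2^dT$, such that the functions*
$$\Lambda_\alpha(\mu)=\log(T/\alpha)+\sum_{j=1}^d\log(1+\omega_{\alpha j}\mu_j)$$
*satisfy, for every $\mu\in[-\frac12,\frac12]^d$,*
$$\#\{\alpha:\Lambda_\alpha\geqslant1\}\geqslant\frac T{20},\qquad\#\{\alpha:\Lambda_\alpha\geqslant0\}\leqslant20T,\qquad\Big\|\sum_{\Lambda_\alpha\geqslant0}(\omega_\alpha-\mu)(\omega_\alpha-\mu)^{\mathrm T}\Big\|\leqslant80T. \tag{2}$$

**Proof.** Draw the $\omega_\alpha$ independently and uniformly, and fix $\mu$. The function $\pi(\omega)=\prod_j(1+\omega_j\mu_j)\leqslant2^d$ is the density, relative to the uniform distribution, of independent signs with mean $\mu$ and covariance at most $I$. For $t\geqslant-1$ and any function $U$,
$$E\sum_{\Lambda_\alpha\geqslant t}U(\omega_\alpha)=E\big[\lfloor e^{-t}T\pi(\omega)\rfloor\,U(\omega)\big].$$
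Thus the expected number of indices with $\Lambda_\alpha\geqslant2$ is at least $e^{-2}T-1\geqslant T/8$. The expected number with $\Lambda_\alpha\geqslant-1$ is at most $eT$, and the matrix sum over these indices has expectation at most $eT\,I$.

We use the matrix Chernoff inequality [12]: if independent positive semidefinite $d\times d$ matrices have norms at most $B$, and their sum $X$ has $\|EX\|\leqslant A\leqslant t$, then $P\{\|X\|\geqslant t\}\leqslant d(eA/t)^{t/B}$. Take $B=3d$ and $t=20T$, and apply the scalar Chernoff inequalities to the two counts. Except with probability $3de^{-T/(Cd)}$, the first count is at least $T/20$, while the second count and the matrix norm are at most $20T$.

As $T=d^3$, some choice of the vectors has these properties at all $(2d+1)^d$ points of the grid of mesh $1/(2d)$. Rounding $\mu$ to the grid changes each $\Lambda_\alpha$ by at most $1$, and changes $\mu$ by at most $1$ in norm. This gives both counts in (2), and the bound $2\cdot20T+2\cdot20T$ for the matrix. ∎

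We now compare the problem
$$\min_{x\in R^n}H(x) \tag{3}$$
with its approximation
$$\min_{x\in R^n}h_k(x),\qquad h_k(x)=\frac1k\sum_{i=1}^kf(x,\xi_i), \tag{4}$$
where the $\xi_i$ are independent copies of $\xi$. Put $F(x)=Ef(x,\xi)$ and $g=f-F$. For positive $m,\sigma,L$ and $b\geqslant0$ we impose four conditions.

1. The functions $f(\cdot,\xi)$ and $F$ are twice continuously differentiable, and $F''\geqslant mI$ on $R^n$. The minimizer of $F$ is denoted by $\bar x$.
2. $E\|g'(\bar x,\xi)\|^2\leqslant\sigma^2$.
3. $\|g''(x,\xi)\|\leqslant L$ for all $x$ and $\xi$.
4. $H$ is differentiable, (3) has a local solution $x^*$, and $\|F'(x^*)-H'(x^*)\|\leqslant b$.

Write $\kappa=L/m$.

**Theorem.** *There is an absolute constant $C_0$ with the following properties.*

1) *Under conditions 1–4 there is a random point $\hat x$ with*
$$\big(E\|h_k'(\hat x)\|^2\big)^{1/2}\leqslant(1+\sqrt2)\frac{\kappa\sigma}{k},\qquad\big(E\|\hat x-x^*\|^2\big)^{1/2}\leqslant\frac bm+\frac{\sigma}{m\sqrt k}.$$
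*If $k\geqslant C_0n\kappa^2$, then (4) has a local solution with probability at least $0.9$.*

2) *If $\kappa\geqslant C_0$, $k\geqslant C_0\kappa^2$ and $n\geqslant C_0k/\kappa^2$, there is a problem satisfying conditions 1–4 for which*
$$P\{h_k'(x)\ne0\ \text{for all }x\in R^n\}\geqslant0.9 .$$

3) *If $\kappa\geqslant C_0$, $k\geqslant C_0\kappa^2$ and $n\geqslant k^{24}$, there is a problem satisfying conditions 1–4 for which*
$$P\Big\{\inf_{x\in R^n}\|h_k'(x)\|\geqslant\frac{\kappa\sigma}{C_0k}\Big\}\geqslant0.9 .$$

*The problems in 2) and 3) depend on $k$. In both, $F(x)=H(x)=m\|x\|^2/2$, the parameter $\xi$ takes finitely many values, $f(\cdot,\xi)\in C^\infty$, and $\|g'(\bar x,\xi)\|\leqslant\sigma$ for every $\xi$.*

The examples therefore satisfy conditions 1–6 of [1] with zero bias. In the third statement, solvability cannot be restored by any correction of $h_k$, random or not, whose gradient norm stays below $\kappa\sigma/(C_0k)$. The exponent $24$ is not optimized, and we do not determine the order of the least gradient norm in dimensions between $k/\kappa^2$ and $k^{24}$.

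**Proof.** We begin with the first statement. Put $G=h_k-F$ and $p_i=g'(\bar x,\xi_i)$. The inverse $\Phi$ of $F'$ is defined on $R^n$ and has Lipschitz constant $1/m$. Let $\hat x=\Phi(-\frac1k\sum_ip_i)$. The bound on $\hat x-x^*$ follows because $\|F'(x^*)\|\leqslant b$. Also
$$h_k'(\hat x)=\frac1k\sum_i\big(g'(\hat x,\xi_i)-p_i\big).$$
Define $\hat x_i$ and $\hat x_{ij}$ like $\hat x$, omitting from the sum $p_i$, or both $p_i$ and $p_j$. Put
$$X_i=g'(\hat x_i,\xi_i)-p_i,\qquad X_{ij}=g'(\hat x_{ij},\xi_i)-p_i .$$
By condition 3, $h_k'(\hat x)$ differs from $\frac1k\sum_iX_i$ by at most $\kappa\sigma/k$ in root mean square, and $E\|X_i\|^2\leqslant\kappa^2\sigma^2/k$.

Let $i\ne j$. Both $X_i$ and $X_{ij}$ have zero mean with respect to $\xi_i$, and $X_{ij}$ does not depend on $\xi_j$. Hence
$$E\langle X_i,X_j\rangle=E\langle X_i-X_{ij},X_j-X_{ji}\rangle\leqslant\frac{\kappa^2}{k^2}E\big[\|p_j\|\,\|p_i\|\big]\leqslant\frac{\kappa^2\sigma^2}{k^2}.$$
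So $E\|\frac1k\sum_iX_i\|^2\leqslant2\kappa^2\sigma^2/k^2$, which proves the gradient bound.

For exact solvability consider the ball $\|x-\bar x\|\leqslant r=20\sigma/(m\sqrt k)$. On it the remainder
$$\Delta(x)=G(x)-G(\bar x)-\langle G'(\bar x),x-\bar x\rangle$$
is an average of $k$ independent centred functions that vanish at $\bar x$ and have Lipschitz constant $Lr$. Its increments are thus subgaussian with parameter $CLr\|x-x'\|/\sqrt k$. Dudley's entropy bound [13, Theorem 8.1.3] gives
$$E\sup|\Delta|\leqslant\frac{CLr}{\sqrt k}\int_0^r\sqrt{n\log(3r/t)}\,dt\leqslant CLr^2\sqrt{n/k}.$$
If $k\geqslant C_0n\kappa^2$, then with probability at least $0.9$ we have both $\sup|\Delta|<mr^2/4$ and $\|G'(\bar x)\|<mr/4$. On this event $h_k>h_k(\bar x)$ on the boundary of the ball, so a local solution lies inside.

For the other two statements we construct functions with expectation $\|\cdot\|^2/2$ and $\|g''\|\leqslant C_1\lambda$, where $C_1\geqslant1$ is absolute. We take
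$$d=\lceil C_1^2k/\kappa^2\rceil .$$
Then $C_1\lambda\leqslant\kappa$. For large $C_0$ the integer $d$ is large, $k\geqslant25d$ and $d\leqslant Ck/\kappa^2$. Superfluous coordinates enter $f$ only through half their squares. Finally, if $\|g'(0,\xi)\|\leqslant\sigma_1$, we replace $f(\cdot,\xi)$ by $mc^2f(\cdot/c,\xi)$ with $c=\sigma/(m\sigma_1)$. This yields conditions 1–4 and multiplies all gradient norms by $\sigma/\sigma_1$.

To obtain the second statement, apply Lemma 2 with $q=1$ and $\Pi Y=5\rho\sum_j(2k+1)^jY_j$. Let $\xi=\eta$ and
$$f=\tfrac12(v^2+\|z\|^2)-kv\,\Pi\eta+g_0(v,z,\eta).$$
A stationary point of $h_k$ must satisfy $|v-\Pi Y|\leqslant\rho/2$. On the event of Lemma 2 this contradicts (1). The dimension is $780d+1$.

In the third part of the proof we need a much smaller gradient noise at the origin. We therefore switch on the term linear in $v$ only far from the origin, and add two blocks of variables that exclude small gradients everywhere else.

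Take the vectors $\omega_\alpha$ of Lemma 3, and put
$$R=k\rho=k^4,\qquad\varepsilon=(10^5R^2T)^{-1}.$$
Choose unit vectors $e_\alpha\in R^D$, one for each $\omega_\alpha$, with $|\langle e_\alpha,e_{\alpha'}\rangle|\leqslant\varepsilon$ for $\alpha\ne\alpha'$. By Hoeffding's inequality, normalized random sign vectors achieve this with $D\leqslant Cd/\varepsilon^2\leqslant Ck^{23}$. The Gram matrix of at most $1/\varepsilon$ of them has norm at most $2$, so
$$\sum_{\alpha\in J}\langle y,e_\alpha\rangle^2\leqslant2\|y\|^2\quad\text{if }|J|\leqslant1/\varepsilon. \tag{5}$$
Write $t_\alpha=\sqrt T\langle y,e_\alpha\rangle$. For $\|y\|\leqslant2R$, inequality (5) rules out $32R^2T+1$ indices with $t_\alpha\geqslant1/2$. Hence for such $y$
$$\#\{\alpha:t_\alpha\geqslant\tfrac12\}\leqslant32R^2T,\qquad\sum_{t_\alpha\geqslant1/2}t_\alpha\leqslant16R^2T. \tag{6}$$

We use three scalar functions, applied to vectors coordinatewise:
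$$\psi(t)=\frac{\vartheta(t)-\vartheta(-t)}2,\qquad\nu(t)=\int_0^t\chi(|r|)\,dr,\qquad\varphi(t)=\int_0^tr\,\vartheta(2r-1)\,dr .$$
The function $\nu$ is bounded, $0\leqslant\nu'\leqslant1$, and $\nu(t)=t$ on $[-1,1]$. The function $\varphi$ is nondecreasing, vanishes for $t\leqslant1/2$, and has $\varphi'(t)=t$ for $t\geqslant1$.

Let $\xi=(\zeta,\eta)$, where $\zeta$ is independent of $\eta$ and uniform on the signed coordinate vectors of $R^d$. Take $g_0$ from Lemma 2 with $q=N$ and $\Pi=5\rho I$. For $w=(x,y,v,z)\in R^d\times R^D\times R^N\times R^{780d}$ define
$$\begin{aligned}f(w,\xi)={}&\tfrac12\|w\|^2-40\sqrt{kd}\,\langle\zeta,x\rangle\\&-\frac{40\lambda}{T}\sum_\alpha\langle\zeta,\omega_\alpha\rangle\Big[\vartheta\big(\Lambda_\alpha(\psi(x))\big)\nu(t_\alpha)+\chi\Big(\frac{\|y\|}R\Big)\varphi(t_\alpha)\Big]\\&-5R^2\,\vartheta\Big(\frac{2\|y\|}R-1\Big)\Big\langle\eta,\nu\Big(\frac vR\Big)\Big\rangle+g_0(v,z,\eta).\end{aligned}\tag{7}$$
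Clearly $Ef=\|w\|^2/2$, and the dimension is at most $k^{24}$.

We check the derivative bounds. Put $\mu=\psi(x)$ and $J=\{\alpha:\Lambda_\alpha(\mu)\geqslant0\}$. Regarded as a function of $x$, $\Lambda_\alpha$ has a bounded diagonal Hessian and partial derivatives $\psi'(x_j)(\omega_{\alpha j}-\mu_j)/(1-\mu_j^2)$. By (2), for every unit vector $\dot x$,
$$|J|\leqslant20T,\qquad\sum_{\alpha\in J}\langle\nabla_x\Lambda_\alpha,\dot x\rangle^2\leqslant CT. \tag{8}$$
For arbitrary signs, the second derivative of $\frac1T\sum_\alpha\pm\vartheta(\Lambda_\alpha)\nu(t_\alpha)$ in a unit direction $(\dot x,\dot y)$ is therefore bounded in absolute value by
$$\frac CT\sum_{\alpha\in J}\Big(1+\langle\nabla_x\Lambda_\alpha,\dot x\rangle^2+T\langle e_\alpha,\dot y\rangle^2\Big)\leqslant C,$$
where we used (5) and (8).

By (5) and (6), the function $\frac1T\sum_\alpha\pm\varphi(t_\alpha)$ has Hessian bounded by $C$ on $\|y\|\leqslant2R$. It vanishes near $0$, so its gradient and value on that ball are at most $CR$ and $CR^2$. Its product with $\chi(\|y\|/R)$ thus has a bounded Hessian everywhere. The term with the factor $5R^2$ is $R^2$ times a function of $(y/R,v/R)$ with bounded Hessian. Altogether
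$$\|g''\|\leqslant C_1\lambda,\qquad\|g'(0,\xi)\|\leqslant40\sqrt{kd}+C\lambda\leqslant Ck/\kappa=:\sigma_1, \tag{9}$$
where (5) bounds the gradient in $y$.

Next we specify the favourable event. Let $Z=\sum_i\zeta_i$ and $s=40Z/\lambda$. From $EZ_j^2=\lambda^2$ and $EZ_j^4\leqslant4\lambda^4$, Hölder's inequality gives $E|Z_j|\geqslant\lambda/2$. One observation changes $\|Z\|_1$ by at most $2$, so the bounded differences inequality gives $P\{\|Z\|_1<d\lambda/4\}\leqslant e^{-d/32}$. Also $E\|Z\|^2=k$, so $P\{\|Z\|>10\sqrt k\}\leqslant0.01$. Hence, with probability at least $0.9$, the event of Lemma 2 occurs and
$$\|s\|_1\geqslant10d,\qquad\|s\|\leqslant400\sqrt d. \tag{10}$$
Fix such a sample. In $h_k$ the term linear in $x$ is $-\langle s,x\rangle$, and the coefficients $40\lambda\langle\zeta,\omega_\alpha\rangle$ become
$$a_\alpha=\langle s,\omega_\alpha\rangle/d,\qquad|a_\alpha|\leqslant400 .$$
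Let $w$ be any point with $\|h_k'(w)\|<1$. We shall show that $\|h_k'(w)\|\geqslant1/36$.

Consider first the gradient in $v$. With $\vartheta_y=\vartheta(2\|y\|/R-1)$, it shows that $v$ lies within $1+\rho/2\leqslant\rho$ of the vector with coordinates $5\rho\,\vartheta_y\nu'(v_j/R)Y_j$. Hence $|v_j|\leqslant6\rho<R$, so $\nu'(v_j/R)=1$ and $\|v-\vartheta_y\Pi Y\|\leqslant\rho$. If $\|y\|\geqslant R$, then $\vartheta_y=1$ and (1) contradicts the choice of $w$. Therefore $\|y\|<R$. Moreover, $|\langle Y,v\rangle|\leqslant6k\rho$, so the last line of (7) contributes to $\nabla_yh_k$ a vector $-\tau y$ with
$$|\tau|\leqslant Ck\rho^2/R^2=C/k\leqslant1/2 .$$

Consider next the gradient in $x$:
$$\nabla_xh_k=x-s-\frac1T\sum_{\alpha\in J}a_\alpha\vartheta'(\Lambda_\alpha)\nu(t_\alpha)\nabla_x\Lambda_\alpha .$$
By (8) and the Cauchy–Schwarz inequality the last term has norm at most $C$, so $\|x-s\|\leqslant C$. Since $t\psi(t)\geqslant(|t|-1)/2$, it follows from (10) that
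$$\langle s,\mu\rangle\geqslant\langle s,\psi(s)\rangle-C\|s\|\geqslant4.5d-C\sqrt d\geqslant4d .$$
An index with $a_\alpha<3$ thus has $|\langle s,\omega_\alpha-\mu\rangle|>d$. By (2), $J$ contains at most $80T\|s\|^2/d^2\leqslant T/40$ such indices. Consequently the set
$$J^*=\{\alpha:\Lambda_\alpha\geqslant1,\ a_\alpha\geqslant3\}$$
has between $T/40$ and $20T$ elements.

Finally consider the gradient in $y$. For $\alpha\in J^*$,
$$\sqrt T\,\langle\nabla_yh_k,e_\alpha\rangle=(1-\tau)t_\alpha-a_\alpha\big(\nu'(t_\alpha)+\varphi'(t_\alpha)\big)+\delta_\alpha ,$$
where $\delta_\alpha$ collects the contributions of the other indices. By (2) and (6),
$$|\delta_\alpha|\leqslant400\varepsilon(20T+16R^2T)\leqslant1/4 .$$
The remaining terms total at most $t_\alpha/2$ if $t_\alpha\leqslant-1$, at most $3/2-3$ if $|t_\alpha|\leqslant1$, and at most $3t_\alpha/2-3t_\alpha$ if $t_\alpha\geqslant1$. In each case this is at most $-1/2$. So $\langle\nabla_yh_k,e_\alpha\rangle\leqslant-1/(4\sqrt T)$ for all $\alpha\in J^*$, and (5) gives
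$$2\|\nabla_yh_k\|^2\geqslant\frac T{40}\cdot\frac1{16T}=\frac1{640}.$$
Thus $\|h_k'\|\geqslant1/36$ on the whole space. By (9), rescaling turns this into $\sigma/(36\sigma_1)\geqslant\kappa\sigma/(C_0k)$, which proves the third statement. ∎

## SUMMARY

We study an average of $k$ independent copies of a smooth random function on $R^n$. Its expectation is $m$-strongly convex, the Hessian noise is bounded by $\kappa m$, and the gradient variance at the minimizer is at most $\sigma^2$. Let $\kappa$ and $k/\kappa^2$ exceed an absolute constant. A stationary point exists with probability at least $0.9$ if $k\geqslant Cn\kappa^2$, and may be absent from the whole space with that probability if $k\leqslant n\kappa^2/C$. For $n\geqslant k^{24}$, the least gradient norm of the average has worst-case order exactly $\kappa\sigma/k$.
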